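# Correcting an estimator by least squares: a classification of the shape constraints that preserve uniform accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that violates a known shape constraint is often repaired by least squares projection. For monotonicity, this repair never increases the uniform error. We determine which other constraints allow a comparable guarantee. We consider all constraints given by homogeneous linear inequalities among the derivatives of a fixed order, in any dimension, subject to one non-degeneracy condition. We prove that the projection inflates the uniform error by a bounded factor on every convex domain if and only if the constraint is of first order, is convexity along a linear subspace, or involves a single direction. In particular, no bound holds for coordinate-wise convexity, supermodularity, or the rectangle inequality of a multivariate distribution function. In the three stable cases, a weak equicontinuity condition makes the corrected and initial estimators asymptotically equivalent at any strictly feasible truth. For convexity in $d$ variables, the exact inflation factor is $2(d+1)^{d+1}/(d+2)^d-1$. When the convex projection is computed on a regular grid, the factor is bounded independently of the grid, but the best bound is doubly exponential in $d$.

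## 1 Introduction

### 1.1 Background

A function-valued parameter often has a known shape. A dose-response surface may be increasing, a cost function may be convex, and a joint distribution function must give non-negative mass to every rectangle. Estimators built one point at a time, such as kernel smoothers and one-step estimators, usually do not inherit the shape. A standard repair is to replace the estimator by the nearest admissible function in the least squares sense (Mammen et al., 2001). This cannot increase the integrated squared error. Confidence bands, however, depend on the uniform error, which a Hilbert space projection need not control.

For component-wise monotonicity, Westling, van der Laan and Carone (2020) showed that nothing is lost. The isotonized estimator has no larger uniform error on the projection grid, and under weak conditions it is asymptotically equivalent to the initial estimator. Their arguments use the order structure of isotonic regression, which most other constraints lack. They describe projection as a general remedy for violated shape constraints, and note that it might change the properties of the estimator. This raises the question of which constraints can be enforced safely in this way.

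### 1.2 Contribution and organization of the article

We call a constraint *stable* if projection multiplies the uniform error by at most a constant, whatever the initial estimator and the true function. We establish three sets of results.

1. We classify the stable constraints among those defined by derivatives of a fixed order (Theorem 1). Apart from constraints in a single direction, monotonicity and convexity are the only ones.
2. For every stable constraint, least squares is within a constant factor of the best correction in supremum norm. This gives asymptotic equivalence and valid confidence bands (Theorem 2 and Corollary 1).
3. For convexity, we quantify the inflation in two settings:
   - (a) on a continuous domain, we find the exact factor (Theorem 3);
   - (b) on regular grids, we prove a bound that does not depend on the grid and show that it must be doubly exponential in the dimension (Theorem 4).

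Section 4 gives two examples, and the proofs are in the appendices.

Earlier positive results mostly concern monotonicity or functions of one variable. The contraction property of isotonic regression is classical (Robertson et al., 1988), and Yang and Barber (2019) characterized the norms in which the univariate version contracts. Dümbgen et al. (2007) proved a related inequality for the distribution function of a univariate convex density estimator. Our single-direction case follows quickly from Shadrin's (2001) proof of de Boor's conjecture, which Lebair and Shen (2015) applied in a similar way to constrained splines. That route is closed in higher dimensions, since least squares projections onto bivariate linear splines are not uniformly bounded (Oswald, 2008). Our proof for convexity instead uses the sets on which the fitted gradient is constant, an idea that goes back to the sweeping conditions of Rochet and Choné (1998). We know of no earlier classification, and of no earlier bound of the kind in Theorem 4 for $d\ge2$.

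### 1.3 Alternative correction procedures

Chernozhukov et al. (2009) and Chen et al. (2021) constructed order-preserving corrections that are contractions in supremum norm. For convexity, the latter authors use the greatest convex minorant. This can enlarge the integrated squared error without bound, because one narrow downward spike pulls down the whole minorant. A correction of minimal supremum distance at most doubles the uniform error for any constraint, but it is rarely unique and also gives no guarantee in $L^2$. For a stable constraint, least squares controls both errors at once.

## 2 Main results

### 2.1 Definitions and statistical setup

A *domain* is a non-empty, bounded, open, convex set $\mathcal T\subset\mathbb R^d$. Norms and inner products refer to Lebesgue measure. Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k\geq1$ in $d$ variables. Each $A\in\mathcal H_k$ defines a differential operator $A(\partial)$. We write $A_v(\xi):=(v\cdot\xi)^k$, so that $A_v(\partial)$ is the $k$th derivative along $v$.

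A *shape constraint of order $k$* is a closed convex cone $\mathcal A\subset\mathcal H_k$ other than $\{0\}$. Its parameter space is the closed convex cone
$$\Theta:=\{\theta\in L^2(\mathcal T):A(\partial)\theta\ge0\text{ for all }A\in\mathcal A\},$$
where derivatives are taken in the sense of distributions. Some familiar cases follow.

| Constraint | Order | Generators of $\mathcal A$ |
|---|---|---|
| Component-wise monotonicity | 1 | $\xi_1,\dots,\xi_d$ |
| Convexity | 2 | $(v\cdot\xi)^2$, $v\in\mathbb R^d$ |
| Coordinate-wise convexity | 2 | $\xi_1^2,\dots,\xi_d^2$ |
| Supermodularity | 2 | $\xi_i\xi_j$, $i<j$ |
| Directional convexity | 2 | $\xi_i\xi_j$, $i\le j$ |
| Subharmonicity | 2 | $\xi_1^2+\dots+\xi_d^2$ |
| Rectangle inequality | $d$ | $\xi_1\cdots\xi_d$ |

Throughout, we assume that the constraint leaves room for single-index models:

**(S)** the function $x\mapsto \exp(a\cdot x)$ satisfies the constraint for every $a$ in some non-empty open set $U\subset\mathbb R^d$. Equivalently, $A\ge0$ on $U$ for all $A\in\mathcal A$.

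Condition (S) holds, with $U$ the positive orthant, for every entry in the table and whenever the constraint asks some partial derivatives of order $k$ to be non-negative. Concavity and similar constraints are covered by replacing $\theta$ with $-\theta$. The condition excludes equality constraints, and constraints that demand convexity in one direction and concavity in another.

Let $\theta_0\in\Theta$ be the true function and $\theta_n$ an initial estimator whose error $e_n:=\theta_n-\theta_0$ is bounded and measurable. Nothing is assumed about the data. The corrected estimator is $\theta_n^*:=\Pi\theta_n$, where
$$\Pi y:=\operatorname*{argmin}_{\theta\in\Theta}\int_{\mathcal T}(\theta-y)^2 .$$
We define the *inflation factor* $\Lambda=\Lambda(\mathcal A,\mathcal T)\in[1,\infty]$ as the smallest constant such that
$$\|\Pi(\theta+e)-\theta\|_\infty\le\Lambda\|e\|_\infty\qquad\text{for all }\theta\in\Theta,\ e\in L^\infty(\mathcal T).$$

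### 2.2 Properties of the projected estimator

**Theorem 1.** *Let $\mathcal A$ be a shape constraint of order $k$ satisfying (S). Then $\Lambda(\mathcal A,\mathcal T)$ is finite for every domain $\mathcal T$ if and only if one of the following holds:*

- *(a) (monotonicity) $k=1$;*
- *(b) (convexity) $k=2$ and $\mathcal A$ is generated by $\{A_v:v\in E\}$ for a linear subspace $E$;*
- *(c) (one direction) $\mathcal A$ is generated by a single $A_v$.*

*In these cases, $\Lambda$ is bounded by a constant depending only on $k$ and $d$. If none of (a)–(c) holds, and either $k$ is even or some extreme ray of $\mathcal A$ is not generated by a polynomial $\pm A_v$, then $\Lambda(\mathcal A,\mathcal T)=\infty$ for every domain.*

In cases (a)–(c), the corrected estimator inherits every uniform rate of convergence of the initial estimator. This holds up to the boundary of $\mathcal T$ and requires no smoothness or strictness of $\theta_0$. By contrast, for $d\geq2$ the last five constraints in the table are unstable on every domain. Stability is not a matter of how restrictive the constraint is. Subharmonicity is weaker than convexity, convexity together with supermodularity is stronger, and both are unstable.

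Instability is also not caused by irregular inputs. The value of $\Lambda$ is unchanged if $\theta$ is restricted to polynomials and $e$ to smooth functions (Appendix A). If discretized corrections converge in $L^2$ to $\Pi$ on such inputs, then their inflation factors have lower limit at least $\Lambda$.

We prove necessity through four lemmas. The first says that stability passes to the faces of $\mathcal A$, which are the sets of inequalities that can be active together.

**Lemma 1.** *If $\mathcal F\neq\{0\}$ is a face of $\mathcal A$, then $\Lambda(\mathcal F,\mathcal T)\le\Lambda(\mathcal A,\mathcal T)$.*

The next two identify the obstructions.

**Lemma 2.** *If $\mathcal A$ is generated by one polynomial that is not of the form $\pm A_v$, then $\Lambda=\infty$ on every domain.*

**Lemma 3.** *If $k\ge2$ and $\mathcal A$ is generated by $A_{v_1}$ and $A_{v_2}$, with $v_1,v_2$ linearly independent, then $\Lambda=\infty$ on some domain. If $k$ is even, then $\Lambda=\infty$ on every domain.*

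The last shows that one of the two obstructions is always present.

**Lemma 4.** *If none of (a)–(c) holds, then $\mathcal A$ has a face of the type in Lemma 2 or Lemma 3.*

For inference, one wants the correction to be negligible at a given rate $r_n\to\infty$. Let $\omega_n(h):=\sup_{|x-x'|\le h}|e_n(x)-e_n(x')|$, and fix any norm $|\cdot|$ on $\mathcal H_k$. We use two conditions:

**(C1)** $r_n\,\omega_n(r_n^{-1/k})\to0$ in probability;

**(C2)** there is $\kappa>0$ such that $A(\partial)\theta_0\ge\kappa|A|$ for all $A\in\mathcal A$.

**Theorem 2.** *If $\Lambda<\infty$, then*
$$\|\theta_n^*-\theta_n\|_\infty\le(1+\Lambda)\inf_{\theta\in\Theta}\|\theta-\theta_n\|_\infty .$$
*If (C1) and (C2) also hold, then $\|\theta_n^*-\theta_n\|_\infty=o_P(r_n^{-1})$.*

Thus, if any correction is asymptotically equivalent to $\theta_n$, so is least squares. For $k=1$, (C1) is the local equicontinuity condition of Westling et al. (2020). For every $k$, it holds when $r_ne_n$ converges weakly in supremum norm to a tight process with uniformly continuous paths.

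### 2.3 Construction of confidence bands

Let $[\ell_n,u_n]$ be an initial confidence band, and put $\ell_n^*:=\Pi\ell_n$ and $u_n^*:=\Pi u_n$. Coverage is understood up to Lebesgue null sets.

**Corollary 1.** *Suppose that $\Lambda<\infty$, that (C1) and (C2) hold, and that $r_n(\theta_n-\ell_n)$ and $r_n(u_n-\theta_n)$ converge uniformly in probability to a uniformly continuous function $\sigma$. Suppose also that $\operatorname{ess\,sup}(r_n|e_n|-\sigma)$ has a limit law with no atom at zero. Then $[\ell_n^*,u_n^*]$ has the same limiting coverage as $[\ell_n,u_n]$, and $\int(u_n^*-\ell_n^*)=\int(u_n-\ell_n)$.*

## 3 Refined results under additional structure

We now specialize to convexity in all $d$ variables.

### 3.1 Special case I: convex projection on a continuous domain

Define
$$C_d:=\frac{2(d+1)^{d+1}}{(d+2)^d}-1 .$$
Thus $C_1=5/3$, $C_2=19/8$, and $C_d/d\to2\exp(-1)$.

**Theorem 3.** *For the constraint of convexity, $\Lambda=C_d$ on every domain. More precisely,*
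$$-\|e_n\|_\infty\le\theta_n^*-\theta_0\le C_d\|e_n\|_\infty .$$
*These two inequalities remain true if $\Theta$ consists of the square-integrable convex functions whose gradient lies in a given closed convex set $Q$.*

The last statement covers convexity combined with monotonicity or with a Lipschitz bound.

### 3.2 Special case II: convex projection on a regular grid

In practice, the projection is computed from finitely many function values. A *regular grid* is a non-empty finite set $G=C\cap\mathbb L$, where $C$ is convex and $\mathbb L$ is the image of $\mathbb Z^d$ under an invertible affine map. Let $\Pi_G$ be the unweighted least squares projection onto the restrictions of convex functions to $G$. This is the usual convex regression fit (Seijo and Sen, 2011). Let $\Gamma_d$ be the smallest constant such that
$$\max_G|\Pi_G(\theta+e)-\theta|\le\Gamma_d\max_G|e|$$
for all regular grids in $\mathbb R^d$, all convex $\theta$ and all $e$. Recall Sylvester's sequence, $s_1=2$ and $s_{j+1}=s_1\cdots s_j+1$.

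**Theorem 4.** *For every $d$,*
$$\Gamma_d\le2\left(16d\cdot15^{2^{2d+1}}\right)^{d+1}.$$
*For $d\ge3$, we also have $\Gamma_d\ge s_{d-1}/2>2^{2^{d-3}-1}$. Hence $\log\log\Gamma_d$ is of exact order $d$.*

Uniform rates on the grid are therefore preserved however quickly the grid is refined. The worst case is nevertheless very different from that on a continuous domain. For $d=7$, $C_d$ is about $6$, whereas $\Gamma_d$ exceeds $1.6$ million. The cause is arithmetic: all interior lattice points of a lattice polytope can lie extremely close to its boundary.

## 4 Illustrative examples

### 4.1 Example 1: Estimation of a convex regression surface

Suppose that a convex regression function has Hölder smoothness $\beta$. Under standard conditions, a local polynomial estimator attains the optimal uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982), but it need not be convex. Theorems 3 and 4 show that its convex projection attains the same rate, on the domain or on the grid, with no increase in squared error. This remains true when the regression function has affine pieces, so that (C2) fails.

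Theorem 4 can also be applied directly to raw responses on a grid design. It then bounds the error of the convex least squares estimator at every design point, including the corners, by $\Gamma_d$ times the largest absolute noise term.

### 4.2 Example 2: Estimation of a joint distribution function

A one-step estimator of the joint distribution function of two counterfactual or censored outcomes can assign negative mass to rectangles. Isotonic regression does not repair this. One might instead project onto the closed convex set of restrictions to $\mathcal T=(0,1)^2$ of distribution functions on $\mathbb R^2$. Call this projection $\Pi_{\rm df}$. Here instability occurs even at a fixed smooth truth.

**Proposition 1.** *Let $\theta_0$ be a bivariate distribution function with bounded density, and suppose that $m:=1-\theta_0(1,1)>0$. There are functions $e$ with arbitrarily small $\|e\|_\infty$ such that $\|\Pi_{\rm df}(\theta_0+e)-\theta_0\|_\infty\ge m/2$.*

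Such perturbations can be small enough to satisfy (C1) at any prescribed rate. Hence the conditions that give asymptotic equivalence for monotonicity and convexity do not even give uniform consistency here.

## 5 Discussion

Within the class studied, least squares correction preserves uniform accuracy for monotonicity, convexity and single-direction constraints, and for no others. For the remaining constraints, a uniform guarantee valid on all domains needs either a different correction or further information about the initial estimator.

Several questions remain. The classification does not cover convex–concave constraints, and Theorem 3 is our only positive result for constraints of mixed order. For directional constraints of odd order $k\ge3$, we establish instability on some domain rather than on all. Finally, the negative results are worst-case statements, and the inflation in our examples is logarithmic in the resolution. We have not determined its exact growth on grids, or its size for particular random estimators.

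## Appendix A: Proof of Theorem 1

We begin with three observations.

*Density.* By (S), $\mathcal A$ contains no line. Every linear functional on $\mathcal H_k$ has the form $A\mapsto A(\partial)q$ with $q\in\mathcal H_k$. Hence some $q_0\in\mathcal H_k$ has $A(\partial)q_0>0$ for all non-zero $A\in\mathcal A$. Call a polynomial $p$ *strictly feasible* if $A(\partial)p>0$ on $\overline{\mathcal T}$ for all such $A$. Strictly feasible polynomials with rational coefficients are dense in $\Theta$. To see this, dilate $\theta\in\Theta$ slightly about an interior point, mollify, add a small multiple of $q_0$, and approximate in $C^k(\overline{\mathcal T})$.

*Projections.* We have $u=\Pi y$ if and only if $u\in\Theta$ and $\langle y-u,v-u\rangle\le0$ for all $v\in\Theta$. The map $\Pi$ is non-expansive in $L^2$. Projections onto an increasing family of closed convex sets converge in $L^2$ to the projection onto the closure of the union.

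*Limits.* Uniform bounds are preserved under $L^2$ limits. It therefore suffices to verify a bound on $\Lambda$ for a dense set of $\theta$ and for smooth $e$. Now suppose that $\Lambda<\infty$, $\theta\in\Theta$, $e\in L^2$ and $w=\Pi(\theta+e)-\theta$. Comparing $e$ with its truncation at $\pm\lambda$ gives
$$\|(|w|-\Lambda\lambda)_+\|_2\le\|(|e|-\lambda)_+\|_2\qquad\text{for all }\lambda\ge0. \tag{A.1}$$
Property (A.1) is preserved under $L^2$ limits of $(e,w)$ and under affine changes of variables. It implies $\|w\|_\infty\le\Lambda\|e\|_\infty$.

We also fix a smooth function $g\ge0$ with $g(s)=0$ for $s\le1$ and $g(s)=s$ for $s\ge2$.

**Proof of Lemma 1.** Every proper face is a face of a proper exposed face. By induction on dimension, we may therefore assume that $\mathcal F$ is exposed. Choose $q\in\mathcal H_k$ with $A(\partial)q\ge0$ on $\mathcal A$ and equality exactly on $\mathcal F$.

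The sets $\Theta_t:=\Theta-tq$ increase with $t$ and lie in the parameter space $\Theta_{\mathcal F}$ of $\mathcal F$. Let $p$ be strictly feasible for $\mathcal F$. Among $A\in\mathcal A$ of unit norm, those near $\mathcal F$ satisfy $A(\partial)p>0$ on $\overline{\mathcal T}$. For the others, $A(\partial)q$ is bounded away from zero. Thus $p\in\Theta_t$ for large $t$, and $\bigcup_t\Theta_t$ is dense in $\Theta_{\mathcal F}$.

The projection onto $\Theta_t$ is $\Pi_ty=\Pi(y+tq)-tq$. Hence $\|\Pi_t(p+e)-p\|_\infty\le\Lambda(\mathcal A,\mathcal T)\|e\|_\infty$ for large $t$. Let $t\to\infty$ and use density. ∎

**Proof of Lemma 2.** Let $A$ be the generator, and suppose that $\Lambda<\infty$ on some domain.

*Step 1: exact solutions.* Let $\Phi,w\in C_c^\infty(\mathbb R^d)$, with $\Phi\ge0$ and $A(\partial)w=0$ near the support of $\Phi$. We claim that (A.1) holds for
$$e:=w-A(-\partial)\Phi .$$
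By translation and scaling, we may assume that both supports lie in $\mathcal T$. Choose $f\in C_c^\infty$ with $f\ge|A(\partial)w|$ and $f=0$ on the support of $\Phi$. Every non-zero constant-coefficient operator has a fundamental solution, by the Malgrange–Ehrenpreis theorem. Convolving it with $f$ gives a smooth $u$ with $A(\partial)u=f$. Then $u$ and $\theta:=u-w$ belong to $\Theta$.

The function $r:=-A(-\partial)\Phi$ satisfies $\langle r,v\rangle=-\langle A(\partial)v,\Phi\rangle\le0$ for $v\in\Theta$, with equality at $v=u$. Hence $\Pi(\theta+e)=\Pi(u+r)=u$, which proves the claim.

*Step 2: reduction to two variables.* Choose $a_1$ with $A(a_1)\ne0$. Suppose that $s\mapsto A(sa_1+\xi)$ had only one complex root for every $\xi$. It would then equal $A(a_1)\{s+l(\xi)\}^k$, and the coefficient of $s^{k-1}$ shows that $l$ is linear. Setting $s=0$ contradicts our assumption on $A$. So, for some $a_2$, the polynomial $s\mapsto A(sa_1+a_2)$ has two distinct complex roots.

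Complete $a_1,a_2$ to a basis and use the coordinates $x_j=a_j\cdot x$. On functions of $(x_1,x_2)$, the operator $A(\partial)$ acts as $B(\partial)$, where $B(s,t):=A(sa_1+ta_2)$.

The conclusion of Step 1 holds for $B$ on $\mathbb R^2$. Indeed, write $z=(x_3,\dots,x_d)$ and apply it to $\Phi(x_1,x_2)\chi(\varepsilon z)$ and $w(x_1,x_2)\tilde\chi(\varepsilon z)$. Here $\chi,\tilde\chi$ are smooth cutoffs, with $\tilde\chi=1$ near the support of $\chi$. Terms containing a $z$-derivative carry a factor $\varepsilon$. Rescale $z$, let $\varepsilon\to0$, and then let both cutoffs tend to the indicator of a ball.

The pairs below are not smooth, but they can be approximated as follows. In each, $w$ vanishes outside an open set $D$ and solves the required equation in $D$, while arbitrarily small translates of $\Phi$ are compactly supported in $D$. Mollify these translates, and multiply $w$ by cutoffs in $C_c^\infty(D)$ that equal one near their supports and tend to $1_D$. The resulting pairs $(e,w)$ converge in $L^2$.

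*Step 3: a non-real root.* Suppose that $B(\tau,1)=0$ with $\tau\notin\mathbb R$. Put $L:=-\log|\tau x_1+x_2|$. Away from the origin, $L$ is locally the real part of a holomorphic function of $\tau x_1+x_2$, so $B(\partial)L=0$. Define
$$D:=\{x_1>0,\ L>0\},\qquad\Phi:=(x_1)_+^k\,g(L),\qquad w:=(-1)^kk!\,B(1,0)\,L\,1_D .$$
Derivatives of $g(L)$ of order $j\ge1$ are $O(|x|^{-j})$. Thus $\Phi\in H^k(\mathbb R^2)$, and Leibniz's rule shows that $w-B(-\partial)\Phi$ is bounded. Since $B(1,0)\ne0$, the function $w$ is unbounded. This contradicts (A.1).

*Step 4: real roots.* Otherwise there are two distinct real roots. After a linear change of planar coordinates, $B(1,0)=B(0,1)=0$. Therefore
$$B(s,t)=\sum_{j=a}^{k-1}c_js^jt^{k-j},\qquad c_a\ne0,\quad a\ge1,\quad b:=k-a\ge1 .$$
Let $\Phi\geq 0$ and $w$ be test functions with $\partial_1\partial_2w=0$ near the support of $\Phi$. Apply Step 2 to $\varepsilon^b\Phi(x_1,x_2/\varepsilon)$ and $w(x_1,x_2/\varepsilon)$. After rescaling, the $j$th term of $B$ carries the factor $\varepsilon^{j-a}$. Letting $\varepsilon\to0$ gives (A.1) for $e=w-(-1)^kc_a\partial_1^a\partial_2^b\Phi$.

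For $0<\delta<1$, define on the open positive quadrant
$$L:=\log\frac{\delta}{(x_1+\delta)(x_2+\delta)},\qquad\Phi:=x_1^ax_2^b\,g(L),\qquad w:=(-1)^kc_a\,a!\,b!\,L_+ . \tag{A.2}$$
Extend $\Phi$ and $w$ by zero, and let $D$ be the bounded part of the quadrant where $L>0$. There, $\partial_1\partial_2w=0$. For fixed $i,j$ with $i+j\ge1$, the function $x_1^ix_2^j\partial_1^i\partial_2^jg(L)$ is bounded uniformly in $\delta$. The factors $x_1^a$ and $x_2^b$ prevent $\partial_1^a\partial_2^b\Phi$ from having singular terms on the axes. Hence $e$ is bounded uniformly in $\delta$. But $\|w\|_\infty=|c_a|\,a!\,b!\log(1/\delta)$, which contradicts (A.1) as $\delta\to0$. ∎

Step 3 resembles the classical unboundedness of the Bergman projection on $L^\infty$. The hyperbolic region in Step 4 is akin to those behind the failure of the maximum principle in bi-parameter potential theory (Arcozzi et al., 2023).

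**Proof of Lemma 3.** After a linear change of variables, the constraints are $\partial_1^k\theta\ge0$ and $\partial_2^k\theta\ge0$.

*Step 1: an auxiliary function.* We construct $R>1$ and a non-negative $\phi\in W^{k,\infty}(\mathbb R)$, supported in $[1/R,R]$, such that
$$\phi^{(k)}(t)+\phi^{(k)}(1/t)=1\qquad\text{for almost all }t\in(1/R,R). \tag{A.3}$$
For a polynomial $P$ of degree less than $k$, put $f(t)=R^{-1}P(t/R)$ on $(1,R)$, $f(t)=1-f(1/t)$ on $(1/R,1)$, and $f=0$ elsewhere. The conditions $\int(t/R)^jf(t)\,dt=0$ for $0\le j<k$ form a linear system for $P$. As $R\to\infty$, this converges to the non-singular system
$$\int_0^1s^jP(s)\,ds=-1\{j=0\},\qquad0\le j<k .$$
For large $R$, it therefore has a solution, with coefficients bounded in $R$. Fix $R$ so large that $f>0$ on $(1/R,1)$.

Let $\phi$ be the $k$-fold primitive of $f$ that vanishes to the left of $1/R$. By the moment conditions, it also vanishes to the right of $R$. It is positive on $(1/R,1]$. Differentiating a non-zero, compactly supported Lipschitz function adds at least one sign change. So if $\phi$ were negative somewhere, $f$ would have at least $k+1$ sign changes. However, $f$ has at most one at $t=1$ and at most $k-1$ in $(1,R)$. Hence $\phi\ge0$.

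*Step 2: a triangular domain.* Let $T:=\{x_2/R<x_1<Rx_2,\ x_1+x_2<1\}$ and $\mathcal T:=T\times(0,1)^{d-2}$. With $L:=-\log(x_1+x_2)$, define on $T$
$$\Phi:=x_2^k\,\phi(x_1/x_2)\,g(L),\qquad\Psi:=x_1^k\,\phi(x_2/x_1)\,g(L),\qquad r:=-(-1)^k(\partial_1^k\Phi+\partial_2^k\Psi).$$
Extended by zero, $\Phi$ and $\Psi$ are non-negative elements of $H^k(\mathbb R^2)$. Integration by parts gives $\langle r,v\rangle\le0$ for polynomials $v\in\Theta$, and so for all $v\in\Theta$. Thus $\Pi r=0$. Leibniz's rule and (A.3) give $r=-(-1)^kL+O(1)$ on $T$.

Since $k\ge2$, both functions $(-1)^k\partial_i^k(x_2/x_1)^{3/2}$, $i=1,2$, are positive on the open quadrant. They are homogeneous of degree $-k$, as is $\partial_i^kL$. For a large constant $K$, the function
$$w:=(-1)^k\{L-K(x_2/x_1)^{3/2}\}$$
therefore satisfies $\partial_1^kw<0$ and $\partial_2^kw<0$ on the wedge $x_2/R<x_1<Rx_2$. Then $\theta:=-w$ lies in $\Theta$ and $e:=r+w$ is bounded. Yet $\Pi(\theta+e)-\theta=w$ is unbounded, so $\Lambda=\infty$.

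*Step 3: any domain, for even $k$.* By translation and scaling, we may assume that $\mathcal T\supset\overline T\times[0,1]^{d-2}$. We multiply all functions below by the indicator that $(x_3,\dots,x_d)\in(0,1)^{d-2}$, which does not affect the constraints.

Multiplying $w(x_1+\eta,x_2+\eta)$ by suitable cutoffs gives smooth functions $w_\eta$ of compact support. They satisfy $\partial_i^kw_\eta\le0$ near $\overline T$, and $w_\eta\to w1_T$ in $L^2$ as $\eta\to0$.

Write $\overline T=\{l_1,l_2,l_3\le0\}$ with $l_j$ affine, and put $u:=t\sum_j(l_j)_+^k$. Since $k$ is even and no side of $T$ is parallel to an axis, $\partial_i^ku\ge ct$ outside $\overline T$ for some $c>0$. For large $t$, both $u$ and $\theta_\eta:=u-w_\eta$ thus lie in $\Theta$. Since $u=0$ on $T$, we have $\Pi(u+r)=u$. If $\Lambda$ were finite, (A.1) would hold for $(r+w_\eta,w_\eta)$, and hence for $(r+w1_T,w1_T)$. This is impossible by Step 2. ∎

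**Proof of Lemma 4.** We may assume that every extreme ray is generated by some $\pm A_v$. For even $k$, (S) forces the plus sign, and for odd $k$ the sign can be absorbed into $v$. A closed cone containing no line is generated by its extreme rays. So $\mathcal A$ is generated by $\{A_v:v\in\mathcal V\}$, where $\mathcal V:=\{v:A_v\in\mathcal A\}$ is a closed cone.

Since $A_v(\partial)q=k!\,q(v)$, any $q\in\mathcal H_k$ that is non-negative on $\mathcal V$ exposes the face generated by $\{A_v:v\in\mathcal V,\ q(v)=0\}$. Because (a) and (c) fail, $k\ge2$ and $\mathcal V$ contains two independent vectors.

If $k\ge4$ is even, take any two such vectors and use
$$q(x)=\operatorname{dist}(x,\mathbb Rv_1)^2\operatorname{dist}(x,\mathbb Rv_2)^2|x|^{k-4}.$$

If $k\ge3$ is odd, fix $a\in U$. Since $U$ is open, $a\cdot v>0$ for all non-zero $v\in\mathcal V$. Thus $V:=\{v\in\mathcal V:a\cdot v=1\}$ is compact. Let $v_1,v_2$ attain its diameter. On $V$, the function
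$$\langle v-v_1,v_2-v_1\rangle\,\langle v-v_2,v_1-v_2\rangle$$
is non-negative and vanishes only at $v_1$ and $v_2$. Homogenize it to degree $k$ using $a\cdot v$.

If $k=2$, then $\mathcal V$ is not a subspace, because (b) fails. So two of its elements span a plane $E\not\subset\mathcal V$. First pass to the face exposed by $\operatorname{dist}(x,E)^2$. The directions in $\mathcal V\cap E$ form a proper closed subset of the projective line with at least two points. A complementary arc can be written as $\{sv_1+tv_2:st<0\}$ with independent $v_1,v_2\in\mathcal V$. The form $q(sv_1+tv_2)=st$ exposes the required face within the first one. ∎

**Proof of Theorem 1.** Necessity and the final statement follow from Lemmas 1–4. For sufficiency, let $\theta\in\Theta$, $\|e\|_\infty\le1$, $u:=\Pi(\theta+e)$, $w:=u-\theta$ and $r:=e-w$.

In case (a), $\Theta$ is closed under maxima, minima and the addition of constants. Testing with $v=\max(u,\theta-1)$ gives
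$$0\ge\int(e-w)(-1-w)_+\ge\int(-1-w)_+^2 , \tag{A.4}$$
so $w\ge-1$. By symmetry, $w\le1$.

In cases (b) and (c), only derivatives along a subspace $E$ appear. Let $\mathcal T_z$, $z\in E^\perp$, be the slices parallel to $E$. By Fubini's theorem, a function lies in $\Theta$ if and only if it satisfies the constraint on almost every slice. For measurable $Z\subset E^\perp$, both $u\pm1_Zu$ lie in $\Theta$, so $\int_{\mathcal T_z}ru=0$ for almost every $z$. Next, let $p$ be a polynomial on $E$ with rational coefficients. Testing with $u+1_Zp$ gives $\int_{\mathcal T_z}rp\le0$ for almost every $z$ such that $p$ is feasible on $\mathcal T_z$. By density, $u$ is the projection of $\theta+e$ on almost every slice. Case (b) now follows from Theorem 3, with the bound $C_{\dim E}$.

Case (c) is reduced to an interval. Shadrin's (2001) theorem states that the $L^2$ projection onto splines of degree $k-1$, with any finite set of knots, has $L^\infty$ operator norm at most a constant $K_k$ depending only on $k$. Take a dense sequence of distinct knots $t_i$, and let $\Theta_j$ consist of the functions
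$$p(x)+\sum_{i\le j}c_i(x-t_i)_+^{k-1},\qquad\deg p<k,\quad c_i\ge0 .$$
The projection of a function onto $\Theta_j$ equals its linear projection onto the splines whose knots are those with a positive fitted coefficient. Hence, for $\theta\in\Theta_j$, the projection of $\theta+se$ is continuous and piecewise affine in $s\in[0,1]$, with derivative of supremum norm at most $K_k$. The union of the $\Theta_j$ is dense in $\Theta$ by Taylor's formula. Therefore $\Lambda\le K_k$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

For any $\theta\in\Theta$, we have $\|\theta_n^*-\theta\|_\infty\le\Lambda\|\theta_n-\theta\|_\infty$. The first claim of Theorem 2 follows by the triangle inequality.

For the second claim, let $h:=r_n^{-1/k}$, and let $\psi$ be a smooth density with compact support in $\mathcal T$. For $h<1$, define
$$\tilde e_n(x):=\int e_n\{(1-h)x+hz\}\,\psi(z)\,dz .$$
By convexity of $\mathcal T$, $\|\tilde e_n-e_n\|_\infty\le C\omega_n(h)$, with $C$ independent of $n$. Moving derivatives onto $\psi$ and using $\int A(\partial)\psi=0$ gives
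$$\|A(\partial)\tilde e_n\|_\infty\le C|A|\,h^{-k}\omega_n(h).$$
By (C1) and (C2), $\theta_0+\tilde e_n\in\Theta$ with probability tending to one. This function is within $o_P(r_n^{-1})$ of $\theta_n$, which proves Theorem 2.

The endpoints $\ell_n$ and $u_n$ also satisfy (C1), so projection moves each by $o_P(r_n^{-1})$. For either band, coverage is thus the event $\operatorname{ess\,sup}(r_n|e_n|-\sigma)+o_P(1)\le0$, and the two limiting probabilities agree. Finally, $\Pi$ preserves integrals because $\Theta$ is invariant under the addition of constants. ∎

## Appendix C: Proof of Theorem 3

Put
$$\gamma:=\Big(\frac{d+1}{d+2}\Big)^{d+1},\qquad b:=2(d+1)\gamma,\qquad c:=2\gamma-1,\qquad H(t):=t(t-c)-|t-c| .$$
Note that $C_d=b+c$.

**Lemma 5.** *For each $M>C_d$, there is $\eta>0$ with the following property. If $C\subset\mathbb R^d$ is bounded and convex, and $v\in L^2(C)$ is concave with $\sup_Cv\ge M$, then $\int_CH(v)\ge\eta|C|$.*

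**Proof.** Let $V$ have distribution function $t^d$ on $[0,1]$, and for $s\le1$ put
$$X_s:=1-(1-s)\frac{d+2}{d+1}V .$$
We have $H(c+bX)=2b\,[\gamma\{(d+1)X^2+X\}-X_+]$. With $p(s):=1+ds+d(d+1)s^2$, direct integration gives
$$\frac{\gamma\,\mathbb E\{(d+1)X_s^2+X_s\}}{\mathbb E(X_s)_+}=\begin{cases}(1-s)^dp(s),&s\le1/(d+2),\\[2pt](d+2)\gamma\,p(s)/\{1+d(d+2)s\},&1/(d+2)\le s\le1.\end{cases}$$
The derivative has the sign of $s\{1-(d+2)s\}$ on the first range, and of $\{(d+2)s-1\}(ds+1)$ on the second. The ratio therefore has minimum value $1$, attained at $s=0$. Hence
$$\mathbb EH(c+bX_s)\ge0,\qquad\text{with equality at }s=0. \tag{C.1}$$
Also, $\mathbb EX_s^2\ge1-(\mathbb EV)^2/\mathbb EV^2=(d+1)^{-2}$.

Now suppose that $|C|>0$, and let $Y$ be the value of $\sup_Cv-v$ at a uniform random point of $C$. By the Brunn–Minkowski inequality, $F(t):=\mathbb P(Y\le t)^{1/d}$ is concave on $(0,\infty)$. The density of $Y$ there, divided by $t^{d-1}$, equals $d\{F(t)/t\}^{d-1}F'(t)$ and is non-increasing. So $Y$ is a mixture of non-negative multiples of $V$; this is the representation of Olkin and Savage (1970). The law of $v$ is then a mixture of laws of $c+\kappa bX_s$, where $\kappa:=(\sup_Cv-c)/b\ge(M-c)/b>1$. The lemma follows from (C.1) and the identity
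$$H(c+\kappa bX)=\kappa H(c+bX)+(\kappa^2-\kappa)b^2X^2 .\qquad∎$$

*The inequalities.* We treat a general $Q$, which may be $\mathbb R^d$. Let $\|e\|_\infty\le1$, $u:=\Pi(\theta+e)$, $w:=u-\theta$ and $r:=e-w$. As in (A.4), $w\ge-1$.

For $p\in\mathbb R^d$, let $l_p$ be the largest affine minorant of $u$ on $\mathcal T$ with gradient $p$. It depends continuously on $p$. For compact $B\subset Q$, put $u_B:=\max_{p\in B}l_p$ and $S_B:=\{u_B=u\}$. Up to a null set, $S_B=\{\nabla u\in B\}$.

Test optimality with $\max(u,u_B+t)$, divide by $t$, and let $t\downarrow0$. This gives $\int_{S_B}r\le0$. The image of $r\,dx$ under $\nabla u$ is therefore a non-positive measure. Its total mass is $\int r=0$, so in fact $\int_{S_B}r=0$.

Next, test with $\max\{u,(1-t)u_B+t(\theta+N)\}$. Dominated convergence as $t\downarrow0$ gives $\int_{S_B}r(N-w)_+\le0$, that is, $\int_{S_B}r\min(w,N)\ge0$. Letting $N\to\infty$, we obtain $\int_{S_B}(e-w)(w-c)\ge0$. Since $|e|\le1$, this yields
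$$\int_{S_B}H(w)\le0 . \tag{C.2}$$

Suppose that $w>C_d$ somewhere. By continuity, $w\ge M>C_d$ on a closed ball $Z\subset\mathcal T$. Let $B\subset Q$ be the compact set of subgradients of $u$ at points of $Z$, so that $S_B\supset Z$. Given $\varepsilon>0$, choose finitely many distinct $p_i\in B$ with $u_\varepsilon:=\max_il_{p_i}\ge u_B-\varepsilon$. The sets
$$D_i:=\{x\in\mathcal T:l_{p_i}(x)=u_\varepsilon(x)\ge u(x)-\varepsilon\}$$
are convex and overlap only in null sets. Their union $S^\varepsilon$ satisfies $S_B\subset S^\varepsilon\subset\{u_B\ge u-\varepsilon\}$.

On $D_i$, the function $u_\varepsilon-\theta$ is concave and within $\varepsilon$ of $w$. It is at least $M$ at a point of $Z$ where $l_{p_i}$ touches $u$. Lemma 5 gives $\int_{S^\varepsilon}H(u_\varepsilon-\theta)\ge\eta|Z|$. Letting $\varepsilon\to0$ contradicts (C.2). Thus $w\le C_d$.

*Sharpness.* Fix $z\in\mathcal T$, and let $\rho$ be the gauge function of $\mathcal T$ centered at $z$. It is convex, and at a uniform random point it has the law of $V$, independently of the direction from $z$. Put
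$$X:=1-\frac{d+2}{d+1}\rho,\qquad w:=c+bX,\qquad\theta:=-w,\qquad e:=\operatorname{sign}X,\qquad r:=e-w .$$
Both $e$ and $w$ have mean $2\{(d+1)/(d+2)\}^d-1$, and equality in (C.1) says that $rX$ has mean zero. So along each ray from $z$, the function $r$ is orthogonal to affine functions for the weight $\rho^{d-1}$. Since $w$ decreases from $C_d$ to $-1$ along the ray, $r$ has sign pattern $(-,+,-)$.

For a convex $v$, subtract on each ray the affine function that agrees with $v$ at the two sign changes. The difference has sign pattern $(+,-,+)$, so $\langle r,v\rangle\le0$. Hence $\Pi(\theta+e)=\Pi r=0$, and the corrected error is $\|w\|_\infty=C_d$. ∎

## Appendix D: Proof of Theorem 4

We may take $\mathbb L=\mathbb Z^d$. For a function $v$ on $G$, its greatest convex minorant at $x\in\operatorname{conv}G$ is
$$\check v(x)=\min\Big\{\sum_a\lambda_av(a):\lambda\text{ is a probability vector on }G\text{ with mean }x\Big\}. \tag{D.1}$$
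The sets on which $\check v$ touches one of its affine minorants are lattice polytopes, which we call *cells*. Their relative interiors partition $\operatorname{conv}G$.

We use Theorem 4 of Pikhurko (2001). Put $\alpha:=8d\cdot15^{2^{2d+1}}$. If a lattice polytope $F$ of dimension at most $d$ has a lattice point in its relative interior, then one such point $x_0$ satisfies
$$-(F-x_0)\subset(\alpha-1)(F-x_0).$$

**Lemma 6.** *Let $I$ be the set of lattice points in the relative interior of a lattice polytope $F\subset\mathbb R^d$. If $\tau\ge0$ is concave on $F$ and $\tau(z)=1$ for some $z\in F$, then $\sum_I\tau\le(2\alpha)^{d+1}\sum_I\tau^2$.*

**Proof.** Assume that $I$ is non-empty, and translate so that $x_0=0$. Since $-z/(\alpha-1)\in F$, concavity gives $\tau(0)\ge1/\alpha$. Hence $\tau\ge1/(2\alpha)$ on $F/2$.

Some residue class modulo $2\alpha$ contains at least $|I|/(2\alpha)^d$ points of $I$. Subtract one of these points from each of them and divide by $2\alpha$. This produces equally many lattice points in $(F-F)/(2\alpha)\subset F/2$, and they all belong to $I$. The mean of $\tau$ over $I$ is thus at least $(2\alpha)^{-d-1}$. The Cauchy–Schwarz inequality completes the proof. ∎

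*Upper bound.* Let $\max_G|e|\le1$, $u:=\Pi_G(\theta+e)$ and $W:=u-\theta+1$. As in (A.4), $W\ge0$. Fix $z\in G$. Let $\tau(x)$ be the largest value of $\lambda_z$ among the minimizers in (D.1) for $v=u$.

Each of these linear programs has finitely many vertices. So for small $t>0$, the greatest convex minorant of $u-t1_{\{z\}}$ equals $u-t\tau$ on $G$. Optimality of $u$ gives $\sum_G(e+1-W)\tau\ge0$. Convexity of $\theta$ and non-negativity of $W$ give $W(x)\ge\tau(x)W(z)$. Together, these yield
$$W(z)\sum_G\tau^2\le\sum_GW\tau\le2\sum_G\tau .$$

For $x$ in a cell $F$ of $u$, the minimizers in (D.1) are exactly the vectors with mean $x$ that are supported in $F$. Hence $\tau$ vanishes on $F$ if $z\notin F$. If $z\in F$, then $\tau$ is concave on $F$ and $\tau(z)=1$. Every lattice point of $F$ belongs to $G$, so we may sum Lemma 6 over the cells. This gives $W(z)\le2(2\alpha)^{d+1}$, as required.

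*Lower bound.* We use a simplex built from Sylvester's sequence, in the tradition of Zaks et al. (1982). The particular weights appear in Kasprzyk (2013).

Put $D:=s_1\cdots s_{d-2}$ and $s:=D+1=s_{d-1}$. By induction, $D\ge2^{2^{d-3}}$ and $\sum_{i\le d-2}1/s_i=1-1/D$. Thus
$$\beta:=s^{-1}(1,1,D/s_1,\dots,D/s_{d-2})$$
is a probability vector in $\mathbb R^d$. Let $\mathbb L_0$ be the affine lattice of points of $\mathbb Z^d+\mathbb Z\beta$ with coordinate sum one, and let $S$ be the probability simplex. For $2\le j\le D$, the fractional parts of $j\beta$ sum to
$$j-\sum_{i\le d-2}\lfloor(j-1)/s_i\rfloor\ge j-(j-1)(1-1/D)>1 .$$
Hence the only points of $\mathbb L_0$ in $S$ are its vertices and $\beta$.

The function $h(x):=s(1-x_1)$ is integer-valued on $\mathbb L_0$. We work in the $d$-dimensional lattice $\mathbb L_0\times\mathbb Z$, and define the simplices
$$S_j:=\{(x,jh(x)):x\in S\},\qquad1\le j\le s^2 .$$
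They meet only at their common first vertex $z$. Each has exactly one lattice point $b_j$ other than its vertices, and $b_j$ has barycentric coordinates $\beta$. The affine function $l_j(x,t):=2jt-j^2h(x)$ equals $\{i^2-(i-j)^2\}h$ on $S_i$. So $l_i>l_j$ on $S_i\setminus\{z\}$ for $j\ne i$.

Let $G$ be any regular grid containing the lattice points of all the $S_j$. A function on $G$ extends to a convex function if and only if it satisfies finitely many inequalities $v(x)\le\sum_a\lambda_av(a)$. There is one for each way of writing $x\in G$ as a strict convex combination of at least two affinely independent grid points. We construct a convex $U$ for which the only tight inequalities are those comparing $b_j$ with the vertices of $S_j$.

Start from $\max_jl_j$, add $1$ at all grid points outside $\bigcup_jS_j$, and let $U_0$ be the greatest convex minorant. Each $S_j$ is a cell of $U_0$, so the tight inequalities at its points are the desired ones. For each grid point $a\notin\bigcup_jS_j$, let $U_a$ be the greatest convex minorant of $U_0-\varepsilon1_{\{a\}}$. For small $\varepsilon$, it still equals $l_j$ on $S_j$. Moreover, $U_a\ge U_0-\varepsilon$ with equality only at $a$, so all its inequalities at $a$ are strict. We take $U:=U_0+\sum_aU_a$.

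Write $v_{ij}$ for the vertices of $S_j$, and define
$$w:=s1_{\{z\}}+\sum_j1_{\{b_j\}},\qquad r:=\sum_j\Big(1_{\{b_j\}}-\sum_i\beta_i1_{\{v_{ij}\}}\Big).$$
Since $\beta_1=1/s$, the function $w$ is affine on the grid points of each $S_j$. Thus $\theta:=tU-w$ is convex for large $t$. Also, $\sum_Grv\le0$ for convex $v$, with equality at $U$. Therefore $\Pi_G(\theta+e)=tU$ for $e:=r+w$. We have $e(z)=s-s^2/s=0$, $e(b_j)=2$, and $|e|\le1$ elsewhere. The corrected error at $z$ is $s$, so $\Gamma_d\ge s/2$. ∎

## Appendix E: Proof of Proposition 1

By moving each coordinate to the nearest point of $[0,1]$, we may represent every distribution function on $\mathcal T$ by a probability measure on $[0,1]^2$. The measure of $\theta_0$ has mass $m$ on the top and right edges.

Fix $\varepsilon>0$, and define $\delta$ by $\varepsilon\log(1/\delta)=m$. For small $h>0$, use the coordinates $x_i=(1-t_i)/h$, $t\in\mathcal T$. Take $L$, $\Phi$ and $w=L_+$ from (A.2) with $a=b=c_a=1$, and put $e:=w-\partial_{x_1}\partial_{x_2}\Phi$. As shown there, $\|e\|_\infty$ is bounded by an absolute constant. The functions $\Phi$, $w$ and $e$ vanish outside $(1-h,1)^2$. The identity
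$$L_+=\int_0^{\log(1/\delta)}1\Big\{\log\frac{x_2+\delta}{\delta}\le s\le\log\frac1{x_1+\delta}\Big\}\,ds$$
shows that $\varepsilon w$, as a function of $t$, is the distribution function of a measure of mass $m$ on the curve $\{L=0\}$.

Obtain $\theta^h$ from $\theta_0$ by moving the mass of $[1-h,1)^2$ to the top edge. Since the density is bounded, $\|\theta^h-\theta_0\|_2=O(h^3)$. Then $u:=\theta^h+\varepsilon w$ is a distribution function, and its measure is carried by $\{\Phi=0\}$.

Let $r:=\varepsilon(e-w)$. If $v$ is the distribution function of a measure $\mu$, Fubini's theorem gives
$$\langle r,v\rangle=-\varepsilon h^2\int\Phi\,d\mu\le0,$$
with equality at $v=u$. So $\Pi_{\rm df}(\theta^h+\varepsilon e)=u$, and non-expansiveness gives
$$\|\Pi_{\rm df}(\theta_0+\varepsilon e)-\theta_0-\varepsilon w\|_2=O(h^3).$$
The set $\{\varepsilon w\ge3m/4\}$ has area $c_\delta h^2$ for some $c_\delta>0$. For small $h$, it follows that $\|\Pi_{\rm df}(\theta_0+\varepsilon e)-\theta_0\|_\infty\ge m/2$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
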